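# The limits of higher moments in prediction intervals from point forecasters: a cube-root threshold for Heteroscedastic Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic Quantile Regression (HQR) builds a prediction interval from the mean and standard deviation of $M$ point forecasts. Its authors suggest adding higher moments when $M$ is large. We determine how much this can gain in the worst case, assuming that the forecasts and the outcome are independent draws from a unimodal law with finite variance. Among all rules that use the first $k\le M$ sample moments, the minimax excess Winkler score, in units of the standard deviation of the law, is of order $\min\{1,\sqrt M/k^{3/2}\}$. For $2\le k=o(M^{1/3})$ it converges to a positive constant, which an HQR interval with fixed coefficients already attains. The lower bounds hold on an i.i.d. stream, so an online conformal correction of such a rule cannot remove them. If the scale is measured by a central moment of order $p\ge2$, the threshold becomes $M^{1/(p+1)}$.

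## 1. Context of the problem

A practitioner who needs a prediction interval often has only $M$ point forecasts $\hat y_1,\dots,\hat y_M$ of the next outcome $y$. Sebastián, González-Guillén and Juan (2024) treat this situation in two steps. HQR predicts quantiles from the mean and standard deviation of the forecasts, and Width-Adaptive Conformal Inference (WACI) corrects the interval online. They regard the two statistics as estimated moments of the law of $y$. They end by asking what skewness, kurtosis and further moments would add, in the spirit of Cornish and Fisher (1938), once $M$ is large enough to estimate them.

We answer this question in the minimax sense, in the model where that interpretation is exact. At each time there is an unknown predictive law $F$. Given $F$, the variables $\hat y_1,\dots,\hat y_M,y$ are independent with law $F$. As in their paper, $F$ is unimodal: its distribution function, also written $F$, is convex to the left of some point and concave to the right. An atom at the mode is allowed.

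Fix a miscoverage rate $\alpha\in(0,1)$ and put $\beta=\alpha/2$. The Winkler (1972) score of a bounded interval $I=[l,u]$, its expectation and its excess over the best interval are
$$
W(I,y)=u-l+\frac2\alpha\operatorname{dist}(y,I),\qquad W(I,F)=\int W(I,y)\,dF(y),
$$
$$
\mathcal E(I,F)=W(I,F)-\min_{I'}W(I',F).
$$

A **$k$-moment rule** is any measurable, possibly randomised, map from the sample moments $\frac1M\sum_i\hat y_i^{\,j}$, $1\le j\le k$, to a bounded interval $\widehat C$. For $p\ge2$, let $\sigma_p(F)=(\mathbb E|y-\mathbb Ey|^p)^{1/p}$. The quantity of interest is
$$
\mathcal R_p(M,k)=\inf_{\widehat C}\ \sup_F\ \frac{\mathbb E\,\mathcal E(\widehat C,F)}{\sigma_p(F)},
$$
where $\widehat C$ ranges over $k$-moment rules and $F$ over unimodal laws with $0<\sigma_p(F)<\infty$.

This paper makes three contributions.

1. We find $\mathcal R_p(M,k)$ up to constants depending on $\alpha$ and $p$, for all $1\le k\le M$. Its order is $\min\{1,M^{1/p}k^{-1-1/p}\}$.
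2. For $p=2$, we prove that an HQR interval is asymptotically minimax, including the constant, among all rules that use $o(M^{1/3})$ moments. In this sense the proposed extension gains nothing below the threshold. The risk tends to zero once $k/M^{1/3}\to\infty$.
3. We construct light random tails that preserve unimodality and mask the body of a law from its first $k$ sample moments, in total variation.

Section 2 reviews earlier work and collects the standard facts that we use. Section 3 states and proves the results. Section 4 gives an example, and Section 5 concludes. Two auxiliary estimates are proved in the appendices.

## 2. Prior work on moments and quantiles

### 2.1 General overview

Choosing a quantile from a known mean and variance is the minimax-regret newsvendor problem, studied by Yue, Chen and Wang (2006) and Perakis and Roels (2008). The limiting constant in Theorem 2 is the value of a problem of this type.

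Further population moments can say little about the body of a law (Lindsay and Basak, 2000). Cristi, Russo and Zhang (2026) give laws on the half-line that share all their moments and whose quantiles differ by an arbitrary factor. Sample moments behave differently, since $M$ of them determine the whole sample. The question is how many are needed, and matching population moments does not answer it.

On a bounded interval, Kong and Valiant (2017) show that $k$ moments determine a law within Wasserstein distance $O(1/k)$, and that this is sharp. Gan et al. (2018) apply this to quantile sketches, and Musco et al. (2024) sharpen it for noisy moments. These bounds scale with the range of the data, and their rate in $k$ does not involve the sample size.

The work closest to our upper bound is that of Bhattacharjee et al. (2024) on spectral densities. They remove the largest eigenvalues and apply moment matching to the rest. We use the same idea, without logarithmic losses, through Bernstein's (1914) integral formula for the error in interpolating $|x|$. Their lower bound concerns matrix-vector queries and does not apply to exact sample moments.

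Our lower bound combines Lagrange interpolation with the standard method of bounding total variation by integration by parts. To our knowledge, the masking construction, the joint rate in $M$ and $k$, and the optimality of HQR below the threshold are new.

### 2.2 Quantile regression and the Winkler score

The Winkler score is $1/\beta$ times the sum of the pinball losses at levels $\beta$ and $1-\beta$ (Gneiting and Raftery, 2007). If $q_\tau$ is a $\tau$-quantile of $F$, it follows that
$$
\mathcal E([l,u],F)=\frac1\beta\int_{q_\beta}^{l}(F(x)-\beta)\,dx+\frac1\beta\int_{q_{1-\beta}}^{u}(F(x)-1+\beta)\,dx.\tag{1}
$$
Both terms are nonnegative. We also have
$$
W([l,u],y)=\Big(1-\frac1\alpha\Big)(u-l)+\frac{|y-l|+|y-u|}{\alpha}.\tag{2}
$$
Thus $W$ is convex and Lipschitz in $(l,u)$, and convex and $(2/\alpha)$-Lipschitz in $y$. Writing $d_p$ for the Wasserstein distance of order $p$, we get
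$$
|\mathcal E(I,F)-\mathcal E(I,G)|\le\frac4\alpha\,d_1(F,G).\tag{3}
$$

We use Le Cam's argument in the following form. Let $P_1,\dots,P_m$ be possible laws of the data, and let $\omega$ be a probability vector. If nonnegative losses $e_i$ satisfy $\sum_i\omega_ie_i(I)\ge v\ge0$ for every $I$, then every rule satisfies
$$
\sum_i\omega_i\,\mathbb E_{P_i}e_i(\widehat C)\ge v\Big(1-\sum_{i\ge2}\operatorname{TV}(P_1,P_i)\Big).\tag{4}
$$
This follows by integrating against the measure $\min_iP_i$, whose mass is at least the bracket.

### 2.3 HQR and WACI

Let $\bar y=\frac1M\sum_i\hat y_i$ and $s^2=\frac1M\sum_i(\hat y_i-\bar y)^2$. HQR predicts the $\tau$-quantile by $\lambda_0(\tau)+\lambda_1(\tau)\bar y+\lambda_2(\tau)s$, with coefficients fitted on past data. WACI, a variant of Adaptive Conformal Inference (Gibbs and Candès, 2021), then moves the endpoints according to past errors and the current width. We assume that an empty or unbounded output is replaced by a bounded interval using the same information.

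This pipeline sees the current forecasts only through two moments. If the predictive laws at different times are drawn independently from one prior, the past is independent of the present and acts as randomisation. The pipeline is then a 2-moment rule at every time, and its extension with $k$ moments is a $k$-moment rule.

All our lower bounds are proved for priors that do not depend on the rule. They therefore hold at every time on an i.i.d. stream, however the past is used.

## 3. Our results

Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$ and $p$, unless stated otherwise. Put
$$
\rho=\min\{1,\;M^{1/p}k^{-1-1/p}\}.
$$

**Theorem 1.** *Let $2\le p<\infty$. For all $1\le k\le M$,*
$$
c\,\rho\le\mathcal R_p(M,k)\le C\rho .
$$

For $p=2$ we can identify the constant below the threshold. Let $\mathcal U$ be the set of unimodal laws with mean zero and variance at most one, and define
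$$
V_\alpha=\inf_I\ \sup_{G\in\mathcal U}\mathcal E(I,G).
$$

**Theorem 2.** *The constant $V_\alpha$ is positive, and the infimum is attained at an interval $[-\lambda_\alpha,\lambda_\alpha]$. If $M\to\infty$ and $2\le k=o(M^{1/3})$, then*
$$
\mathcal R_2(M,k)\longrightarrow V_\alpha .
$$
*The worst-case normalised risk of the HQR interval $[\bar y-\lambda_\alpha s,\ \bar y+\lambda_\alpha s]$ has the same limit.*

### 3.1 A rule that attains the rate

A bound on the $p$-th moment limits the number of distant forecasts. We spend half of the available degree on cancelling those forecasts and the other half on approximation.

**Lemma 1.** *Let $x,x'\in\mathbb R^M$ have the same first $k\ge4$ sample moments. Suppose that $\frac1M\sum|x_i|^p\le1$ and $\frac1M\sum|x_i'|^p\le1$. With $m=\lfloor k/4\rfloor$, every $a\in\mathbb R$ satisfies*
$$
\Big|\frac1M\sum_i\big(|x_i-a|-|x_i'-a|\big)\Big|\le\frac{\sqrt2}{m}\Big(|a|+(2M/m)^{1/p}\Big).
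$$

*Proof.* Put $R=|a|+(2M/m)^{1/p}$. By Markov's inequality, at most $m$ of the $2M$ numbers $x_i-a$ and $x_i'-a$ exceed $R$ in modulus. Call them $w_j$. With $T_{2m}$ the Chebyshev polynomial, define
$$
\Omega(w)=(-1)^mT_{2m}(w/R)\prod_j(1-w^2/w_j^2).
$$
This polynomial is even, has only real roots and has degree at most $k$. It vanishes at each $w_j$, and $|\Omega|\le1$ on $[-R,R]$. Since $(-1)^mT_{2m}(w)=1-2m^2w^2+\cdots$, factorisation gives $\Omega(\mathrm iv)\ge1+2m^2v^2/R^2$ for real $v$.

Now set
$$
P(w)=\frac2\pi\int_0^\infty\frac{w^2}{w^2+v^2}\,\frac{\Omega(\mathrm iv)-\Omega(w)}{\Omega(\mathrm iv)}\,dv .
$$
Because $\Omega$ is even, $w^2+v^2$ divides $\Omega(\mathrm iv)-\Omega(w)$. So $P$ is a polynomial of degree at most $k$. The identity $|w|=\frac2\pi\int_0^\infty\frac{w^2}{w^2+v^2}\,dv$ gives
$$
\big||w|-P(w)\big|\le|\Omega(w)|\,\frac2\pi\int_0^\infty\frac{dv}{1+2m^2v^2/R^2}=|\Omega(w)|\,\frac R{\sqrt2\,m}.
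$$
The error is therefore at most $R/(\sqrt2m)$ at all $2M$ points. Since $P(\cdot-a)$ has the same average over $x$ and over $x'$, the claim follows. ∎

Write $F_x$ for the empirical law of a vector $x$. The next lemma, proved in Appendix A, handles sampling error.

**Lemma 2.** *Let $x$ consist of $M$ independent draws from a unimodal law $F$ with finite variance. Every interval $I$ computed from $x$ satisfies*
$$
\mathbb E\,\mathcal E(I,F)\le2\,\mathbb E\,\mathcal E(I,F_x)+C\sigma_2(F)/M .
$$

*Proof of the upper bound in Theorem 1.* If $k<4$, then $\rho\ge1/3$, and the interval $[\bar y,\bar y]$ has risk at most $4\sigma_p(F)/\alpha$.

Let $k\ge4$, and let $x$ be the vector of forecasts. Among all $x'\in\mathbb R^M$ with the observed $k$ moments, choose one that minimises $\sigma_p(F_{x'})$. The feasible set is compact, and taking the lexicographically first minimiser makes the choice measurable. Report the interval $I'$ between the $\beta$- and $(1-\beta)$-quantiles of $F_{x'}$.

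If $\sigma_p(F_x)=0$, then $x'=x$. Otherwise, translate and rescale so that $\bar y=0$ and $\sigma_p(F_{x'})\le\sigma_p(F_x)=1$. By Markov's inequality, the optimal intervals of both empirical laws lie in $[-\beta^{-1/p},\beta^{-1/p}]$. For every interval $I$ in that range, (2) and Lemma 1 give
$$
|W(I,F_x)-W(I,F_{x'})|\le CM^{1/p}k^{-1-1/p}.
$$
The left side is also at most $4/\alpha$, by the Lipschitz property. Since $I'$ is optimal for $F_{x'}$, undoing the scaling gives $\mathcal E(I',F_x)\le C\rho\,\sigma_p(F_x)$.

The inequalities of Minkowski and Jensen give $\mathbb E\,\sigma_p(F_x)\le2\sigma_p(F)$. Lemma 2 and $\rho\ge1/M$ finish the proof. ∎

### 3.2 Masking the body of a law

The lower bound rests on the following construction. Its tails produce about one forecast near each of $n$ regularly spaced sites, and many more near the first sites. Small random displacements of these forecasts can imitate the effect of a change in the body on the first $n$ moments.

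**Theorem 3.** *For each $p\ge2$ there are an integer $r\ge2$ and a constant $C_0$, depending only on $p$, with the following property. Let $n\ge r$ be an integer and let $\theta>0$ satisfy $C_0(\theta+n/M)<1$. Then there is a random measure $Q$ on $\mathbb R$ such that:*

*(a) $Q$ has non-random mass $\kappa\le C_0(\theta+n/M)$, and always satisfies $\int|x|^p\,dQ\le C_0(\theta+n^{p+1}/M)$.*

*(b) $Q$ has a density that is constant on $[-\frac14,\frac14]$, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.*

*(c) For a law $G$, draw $Q$ once and then draw $M$ forecasts from $(1-\kappa)G+Q$. Let $P_G$ be the unconditional law of their first $n$ sample moments. If $G$ and $G'$ are supported on $[-\varepsilon,\varepsilon]$, with $\varepsilon\le\frac18$, and share their first $d$ moments, with $0\le d\le p$, then*
$$
\operatorname{TV}(P_G,P_{G'})\le2^{-n}+\frac{C_0}\theta\big(\varepsilon^{d+1}+\varepsilon M^{-1/2}\big).
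$$

We first introduce the sites. For $n\ge r\ge2$, let
$$
H=\{\tfrac12,\tfrac32,\dots,r-\tfrac12\},\qquad Z=\pm\big(\{1,\dots,n\}\cup H\big),\qquad J_a=[a-\tfrac18,a+\tfrac18].
$$
For a symmetric set $A\subset Z$, let $B$ be the set of positive sites outside $A$, and put
$$
Y_a=\prod_{b\in B,\ b<|a|}\frac{2a^2}{b^2}\qquad(a\in Z).
$$
The half-integer sites make the interpolation polynomials decay in $|a|$. The factor $Y_a$ is the price of missing sites. The precise statement is proved in Appendix B.

**Lemma 3.** *There is an absolute constant $K$ such that the following holds. Let $a\in A$, and let $g$ be a polynomial of degree $|A|-1$ with one root in each $J_b$, $b\in A\setminus\{a\}$. For $w\in J_a$ and complex $x$ with $|x|\le\frac14$,*
$$
\Big|\frac{g(x)}{g(w)}\Big|\le C_r\,(2+|a|)^{K-2r}e^{-a^2/(4n)}\,Y_a,\qquad\Big|\frac{g'(w)}{g(w)}\Big|\le C_r|a|,
$$
*where $C_r$ depends only on $r$.*

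*Proof of Theorem 3.* Fix $r\ge2$ with $2r\ge K+p+5$. Constants in this proof depend only on $p$.

**Step 1: the tails.** Define
$$
f(x)=\theta|x|^{-p-2}+\frac{32}M\sqrt{n/|x|}\qquad(\tfrac14\le|x|\le n+1).
$$
Put $f=f(\frac14)$ on $[-\frac14,\frac14]$ and $f=0$ elsewhere. Let $\kappa=\int f$.

Fix a smooth function $0\le\psi\le1$, supported on $[-\frac18,\frac18]$ and equal to one on $[-\frac1{16},\frac1{16}]$. Let the variables $\xi_a$, $a\in Z$, be independent and uniform on $[-\eta/|a|,\eta/|a|]$, where $\eta$ is a small absolute constant. Set
$$
\Psi(x)=x+\sum_{a\in Z}\xi_a\psi(x-a).
$$
For small $\eta$ we have $\Psi'\ge\frac12$. So $\Psi$ maps each $J_a$ onto itself and fixes all other points. Let $Q$ be the image of $f(x)\,dx$ under $\Psi$. Part (a) follows by integration, since $|\Psi(x)|\le2|x|$.

The density of $Q$ at $\Psi(x)$ is $f(x)/\Psi'(x)$. On $J_a$ with $a>0$,
$$
-\frac{f'(x)}{f(x)}\ge\frac1{2x}\ge\frac1{4a},\qquad\Big|\frac{\Psi''(x)}{\Psi'(x)}\Big|\le\frac{2\eta\|\psi''\|_\infty}a .
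$$
The density therefore decreases there when $\eta$ is small. Negative sites are treated in the same way, which proves (b).

**Step 2: occupied sites.** Independently label each forecast *body* with probability $1-\kappa$, and *tail* otherwise. A tail forecast is $\Psi(U_i)$, where the $U_i$ have density $f/\kappa$ and are independent of $\xi$. Let $N_a$ count the $U_i$ within $\frac1{16}$ of $a$, and put
$$
A=\{a\in Z:\ N_a\ge1\text{ and }N_{-a}\ge1\}.
$$

The counts are multinomial. By convexity of $f$ on each side, their cell probabilities satisfy $\pi_a\ge f(a)/8$. Hence
$$
\pi_a\ge\tfrac18\theta|a|^{-p-2},\qquad M\pi_a\ge4\sqrt{n/|a|}.
$$
For a set $D$ of positive sites, take a union bound over which of $\pm b$ is empty. Since $36z^4\le e^{4z}$ for $z\ge1$,
$$
\mathbb P(D\subset B)\le\prod_{b\in D}2e^{-M\pi_b}\le\prod_{b\in D}\frac{b^2}{18n^2}.\tag{5}
$$
This bound also holds with $M+1$ draws from the same cell probabilities.

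If $|A|<n$, more than half of the sites $1,\dots,n$ belong to $B$. So (5) gives
$$
\mathbb P(|A|<n)\le2^n18^{-n/2}\le2^{-n}.\tag{6}
$$

Next, $Y_a\le\prod_{0<b<|a|}\big(1+2a^2b^{-2}\mathbf 1\{b\in B\}\big)$, where the product is over at most $2|a|$ sites. Expand it and apply (5). With $M+1$ draws, this gives
$$
\mathbb E_{M+1}Y_a\le\Big(1+\frac{a^2}{9n^2}\Big)^{2|a|}\le e^{a^2/(4n)}.
$$
The variable $Y_a$ depends only on the counts $N_b$ with $|b|<|a|$. Shifting the index $N_a$ by one in the multinomial formula therefore gives
$$
\mathbb E\,\frac{\mathbf 1\{a\in A\}Y_a}{N_a}\le2\,\mathbb E\,\frac{Y_a}{N_a+1}\le\frac{2\,\mathbb E_{M+1}Y_a}{(M+1)\pi_a}\le\frac{16|a|^{p+2}}{M\theta}\,e^{a^2/(4n)}.\tag{7}
$$

**Step 3: a change in the body is a displacement of the tails.** For each body index, draw $X_i\sim G$ and $X_i'\sim G'$ independently. Let $\phi(x)=(x,x^2,\dots,x^n)$, and define
$$
\Lambda(g)=\sum_{\rm body}\big(g(X_i')-g(X_i)\big),\qquad
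S_\zeta=\sum_{\rm body}\phi(X_i)+\zeta\Lambda(\phi)+\sum_{\rm tail}\phi(\Psi(U_i)),
$$
for $0\le\zeta\le1$. Then $S_0/M$ has law $P_G$, and $S_1/M$ has law $P_{G'}$.

Condition on everything except $\xi$, and suppose that $|A|\ge n$. For $a\in A$, put
$$
\mu_a(g)=\sum_{\rm tail}\psi(U_i-a)\,g(\Psi(U_i)).
$$
This is integration against a positive measure on $J_a$ of mass at least $N_a$. It depends on $\xi$ only through $\xi_a$, and $\partial S_\zeta/\partial\xi_a=\mu_a(\phi')$.

By counting dimensions, some nonzero real polynomial $g_a$ of degree at most $|A|-1$ satisfies $\mu_b(g_a)=0$ for all $b\in A\setminus\{a\}$. Each of these equations forces a root in $J_b$. So every nonzero solution has degree exactly $|A|-1$, and the monic solution is unique. It does not depend on $\xi_a$ and has constant sign on $J_a$.

The polynomials $g_a/\mu_a(g_a)$ thus form the basis dual to the $\mu_a$ in the space of polynomials of degree below $|A|$. The entries of $\phi'$ belong to that space, so
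$$
\phi'=\sum_{a\in A}\mu_a(\phi')\,\frac{g_a}{\mu_a(g_a)} .
$$
Integrating from zero and applying $\Lambda$ yields
$$
\frac{\partial S_\zeta}{\partial\zeta}=\sum_{a\in A}v_a\frac{\partial S_\zeta}{\partial\xi_a},\qquad v_a=\frac{\Lambda\big(\int_0^{\,\cdot}g_a\big)}{\mu_a(g_a)}.\tag{8}
$$

Let $\Gamma=\sum_{j\ge1}4^j|\Lambda(x^j)|$. By Cauchy's estimate on the coefficients of $g_a$, the numerator of $v_a$ is at most $\Gamma\max_{|x|=1/4}|g_a(x)|$ in modulus. The denominator is at least $N_a\min_{J_a}|g_a|$ in modulus, and only the denominator depends on $\xi_a$. Lemma 3 gives, uniformly in $\xi$,
$$
|v_a|\le C\,\Gamma\,(2+|a|)^{K-2r}e^{-a^2/(4n)}\frac{Y_a}{N_a},\qquad\Big|\frac{\partial v_a}{\partial\xi_a}\Big|\le C|a|\,|v_a|.\tag{9}
$$

**Step 4: total variation.** Let $\Phi:\mathbb R^n\to[0,1]$ be smooth. Integrate by parts in $\xi_a$, whose density is $|a|/(2\eta)$. Keeping both boundary terms and using (9), we get
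$$
\Big|\mathbb E_\xi\Big[v_a\frac{\partial\,\Phi(S_\zeta)}{\partial\xi_a}\Big]\Big|\le C|a|\sup_\xi|v_a| .
$$
By (8), integration over $\zeta\in[0,1]$ now gives
$$
|\mathbb E_\xi\Phi(S_1)-\mathbb E_\xi\Phi(S_0)|\le C\,\Gamma\sum_{a\in A}(2+|a|)^{K+1-2r}e^{-a^2/(4n)}\frac{Y_a}{N_a}.\tag{10}
$$

Given the labels and the $U_i$, the variable $\Lambda(x^j)$ is a sum of at most $M$ independent terms. Each has variance at most $2\varepsilon^{2j}$. Each has mean zero if $j\le d$, and mean at most $2\varepsilon^j$ in modulus otherwise. Since $4\varepsilon\le\frac12$, the conditional expectation of $\Gamma$ is at most $CM(\varepsilon^{d+1}+\varepsilon M^{-1/2})$.

Take expectations in (10), using (7), and use (6) for the event $|A|<n$. This gives
$$
|\mathbb E\Phi(S_1)-\mathbb E\Phi(S_0)|\le2^{-n}+\frac C\theta\big(\varepsilon^{d+1}+\varepsilon M^{-1/2}\big)\sum_{a\in Z}(2+|a|)^{K+p+3-2r}.
$$
The last sum is bounded independently of $n$, by the choice of $r$. Smooth test functions determine total variation, so (c) follows. ∎

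In view of (b), the law $(1-\kappa)G+Q$ is unimodal whenever $G$ is unimodal and supported on $[-\frac18,\frac18]$.

### 3.3 The lower bound

*Proof of the lower bound in Theorem 1.* Put $n=k+r$ and $\theta=\alpha/(8C_0)$.

Suppose first that $C_0n/M\le\alpha/8$, so that $\kappa\le\beta/2$. Choose a constant $\varepsilon\in(0,\frac18]$ with $2C_0\varepsilon/\theta\le\frac14$, and consider the random unimodal laws
$$
F_\pm=(1-\kappa)\delta_{\pm\varepsilon}+Q .
$$
By Theorem 3 with $d=0$, the laws of their first $k$ sample moments are within total variation $\frac12$. By part (a),
$$
\sigma_p(F_\pm)\le C(1+k^{p+1}/M)^{1/p}\le C/\rho .
$$

The distribution function of $F_\pm$ is at most $\beta/2$ to the left of the atom and at least $1-\beta/2$ to its right. So (1) gives, for every realisation of $Q$,
$$
\mathcal E([l,u],F_\pm)\ge\tfrac12\big(|l\mp\varepsilon|+|u\mp\varepsilon|\big).
$$
The two right-hand sides have average at least $\varepsilon$. By (4), every rule has average excess at least $\varepsilon/2$. Dividing by the bound on $\sigma_p(F_\pm)$ gives $\mathcal R_p(M,k)\ge c\rho$.

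In the remaining case $k\ge cM$, and so $\rho\le C/M$. Take the laws $N(\pm\delta,1)$ with $\delta=1/(2\sqrt M)$. By Pinsker's inequality, the laws of the full samples are within total variation $\frac12$. Any lower endpoint is at distance at least $\delta$ from one of the two $\beta$-quantiles, and by (1) this costs at least $c\delta^2$. Now (4) gives $\mathcal R_p(M,k)\ge c/M$. ∎

### 3.4 Optimality of HQR below the threshold

To obtain the exact constant, the added tails must become negligible while still masking the body. This is possible when the low moments of the bodies agree.

**Corollary 1.** *Let $p\ge2$. Let $G_1,\dots,G_m$ be fixed, compactly supported unimodal laws with the same first $\lfloor p\rfloor$ moments. If $k=o(M^{1/(p+1)})$, there are random unimodal laws $F_1,\dots,F_m$, depending on $M$, such that:*

1. *$d_p(F_i,G_i)\to0$, uniformly over their realisations;*
2. *the unconditional laws of the first $k$ sample moments under $F_i$ and under $F_j$ are at total variation distance tending to zero, for all $i,j$.*

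*Proof.* Let $[-L,L]$ contain the supports. Put $d=\lfloor p\rfloor$, fix $\gamma\in(p,d+1)$, and take
$$
n=k+\lceil\log M\rceil,\qquad h=(M/n^{p+1})^{1/(2p+2)},\qquad\theta=h^{-\gamma}.
$$
Then $n,h\to\infty$. Shrink the $G_i$ by the factor $h$, apply Theorem 3 with $\varepsilon=L/h$, and dilate the resulting laws by $h$.

The added measure has mass tending to zero. Its $p$-th absolute moment is at most $C_0(h^{p-\gamma}+h^{-p-2})\to0$. This proves the first claim.

The total variation distances are at most
$$
2^{-n}+C_0\big(L^{d+1}h^{\gamma-d-1}+Lh^{\gamma-1}M^{-1/2}\big).
$$
This tends to zero because $\gamma<d+1$ and $h^{\gamma-1}\le h^p\le M^{p/(2p+2)}$. ∎

*Proof of Theorem 2.* Write $V=V_\alpha$. For $G\in\mathcal U$, we have $W([0,0],G)\le2/\alpha$. Jensen's inequality then gives
$$
\mathcal E(I,G)\ge W(I,0)-2/\alpha.\tag{11}
$$
So $I\mapsto\sup_{G\in\mathcal U}\mathcal E(I,G)$ is finite, continuous, convex, coercive and invariant under reflection. It has a symmetric minimiser $[-\lambda,\lambda]$. No interval is optimal both for $\delta_0$ and for a nondegenerate uniform law, so $V>0$.

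**Lower bound.** Let $\mathcal U_1\subset\mathcal U$ consist of the compactly supported laws with variance exactly one. This set is $d_1$-dense in $\mathcal U$. Indeed, first condition a given law on a long interval, centre it and shrink it slightly, so that its variance is below one. Then mix in the uniform law on $[-L,L]$, with the weight $O(L^{-2})$ that makes the variance one. For large $L$ this preserves unimodality and moves the law by $O(1/L)$ in $d_1$.

Fix $\delta\in(0,V)$. The set $\mathcal K=\{I:W(I,0)\le V+2/\alpha\}$ is compact and convex in $(l,u)$. By (3) and density, the open sets $\{I:\mathcal E(I,G)>V-\delta\}$, $G\in\mathcal U_1$, cover $\mathcal K$. Take a finite subcover, given by $G_1,\dots,G_m$. The minimax theorem supplies a probability vector $\omega$ such that
$$
\sum_i\omega_i\,\mathcal E(I,G_i)\ge V-\delta\qquad(I\in\mathcal K).
$$
By (11), this also holds outside $\mathcal K$.

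Apply Corollary 1 with $p=2$. Then $\sigma_2(F_i)\to1$ uniformly. By (3), $\mathcal E(I,F_i)-\mathcal E(I,G_i)\to0$ uniformly in $I$ and in the realisation. So (4) gives $\liminf\mathcal R_2(M,k)\ge V-\delta$, and $\delta$ is arbitrary.

**Upper bound.** Let $\widehat C=[\bar y-\lambda s,\bar y+\lambda s]$. By equivariance, it suffices to show that $\limsup\mathbb E\,\mathcal E(\widehat C,F_M)\le V$ for every sequence of unimodal laws $F_M$ with mean zero and variance one.

Pass to a subsequence that attains the upper limit and converges weakly to a law $G$. Weak limits of unimodal laws are unimodal (Dharmadhikari and Joag-Dev, 1988). Since the second moments are bounded, $d_1(F_M,G)\to0$ and $G\in\mathcal U$.

Let $v=\sigma_2(G)$ and $s_+=\max\{s,v\}$. Rescaling the definition of $V$ gives $\mathcal E([-\lambda s_+,\lambda s_+],G)\le Vs_+$. By (3) and the Lipschitz property in the endpoints,
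$$
\mathbb E\,\mathcal E(\widehat C,F_M)\le V\,\mathbb Es+C\big(d_1(F_M,G)+\mathbb E|\bar y|+\mathbb E(v-s)_+\big).
$$
Here $\mathbb Es\le1$ and $\mathbb E|\bar y|\le M^{-1/2}$. For every $L>0$,
$$
s^2\ge\frac1M\sum_i\min\{\hat y_i^2,L\}-\bar y^2,
$$
and the right side converges in probability to $\int\min\{x^2,L\}\,dG$. Letting $L\to\infty$ shows that $\mathbb E(v-s)_+\to0$. As $\widehat C$ is a $k$-moment rule for every $k\ge2$, the proof is complete. ∎

## 4. A synthetic example

Sebastián et al. (2024) ask that the length of an interval reflect the difficulty of the prediction. Corollary 1 shows how this can fail. Consider two states,
$$
G_1=\mathrm{Unif}[-\sqrt3,\sqrt3],\qquad G_2=(1-\beta)\,\delta_0+\beta\,\mathrm{Unif}\big[-\sqrt{3/\beta},\sqrt{3/\beta}\,\big].
$$
Both are unimodal, with mean zero and variance one. The optimal interval has length $2\sqrt3(1-\alpha)$ in the first state and zero in the second. The kurtoses are $9/5$ and $9/(5\beta)$, so for large $M$ a four-moment rule separates the states easily.

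Now replace the two laws by the perturbations of Corollary 1, with $p=2$ and $k=o(M^{1/3})$. Draw the state and the perturbation independently at each time. The means, variances and optimal intervals converge to those above.

However, the interval reported by any $k$-moment rule now has asymptotically the same law in both states. This remains true after WACI, since the width that selects its correction is itself computed from the moments and the past.

The forecasts still contain the missing information. By Lemma 2, the interval between their empirical $\beta$- and $(1-\beta)$-quantiles has expected excess $O(1/M)$ in both states.

## 5. Conclusions and future work

We have determined the worst-case value of higher moments when the forecasts are an independent sample from a unimodal predictive law. With the standard deviation as the unit, the two statistics of HQR are asymptotically as good as any $o(M^{1/3})$ moments. Beyond that threshold the minimax excess score falls like $\sqrt M/k^{3/2}$, and it reaches the full-sample order $1/M$ only when $k$ is proportional to $M$. Two order statistics reach that order directly, so in this model they are better additional regressors than skewness and kurtosis.

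These are worst-case results. They do not exclude gains from skewness or kurtosis in a particular light-tailed family, and Theorem 2 makes no claim about a small ensemble. The lower bounds do not cover rules that use the individual current forecasts. We also do not claim that the rule of Section 3.1 can be computed efficiently.

Two questions remain. One is the limit of $\mathcal R_2(M,k)$, if it exists, when $k/M^{1/3}$ tends to a positive constant. The other is the rate above the threshold when the standardised predictive densities are uniformly bounded.

## Appendix A. Proof of Lemma 2

Normalise $F$ to have mean zero and variance one; a point mass is a trivial case. Fix $\tau\in\{\beta,1-\beta\}$. Let $q$ be a $\tau$-quantile of $F$, and let $\hat q$ be the corresponding endpoint of $I$.

Let $e=\int_q^{\hat q}(F-\tau)$ be the excess pinball loss of $\hat q$ under $F$, and let $\hat e$ be its excess under $F_x$. Put $\Delta=F_x-F$. We have $\int_q^{\hat q}(F_x-\tau)\le\hat e$. Also, $e$ is the integral of $|F-\tau|$ between $q$ and $\hat q$. Hence
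$$
e\le\hat e+\frac e2+\int_{\mathbb R}\Big(|\Delta|-\tfrac12|F-\tau|\Big)_+ .
$$
By (1), it suffices to bound the expectation of the last integral by $C/M$.

Let $J=\{t:|F(t)-\tau|\le\beta/2\}$. Outside $J$ the integrand is at most $\Delta^2/\beta$, and
$$
\int\mathbb E\Delta^2=\frac1M\int F(1-F)\le\frac1M .
$$

Put $L=2/\sqrt\beta$. Chebyshev's inequality gives $F(-L)\le\beta/4$ and $1-F(L)\le\beta/4$, so $J\subset[-L,L]$. At almost every $t\in J$ to the left of the mode, convexity gives
$$
F'(t)\ge\frac{F(t)-F(-L)}{t+L}\ge\frac\beta{8L}.
$$
Concavity gives the same lower bound to the right of the mode.

By Hoeffding's inequality, $\mathbb E(|\Delta(t)|-z)_+\le2M^{-1/2}e^{-2Mz^2}$ for $z\ge0$. The expected integral over $J$ is therefore at most
$$
\frac2{\sqrt M}\cdot\frac{8L}\beta\int_Je^{-M(F(t)-\tau)^2/2}F'(t)\,dt\le\frac CM .
$$
This proves the lemma. ∎

## Appendix B. Proof of Lemma 3

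We use the elementary bound
$$
\Sigma_a:=\sum_{b\in\frac12\mathbb Z\setminus\{0,a\}}\frac{|a|}{|b|\,|a-b|}\le K'\log(2+|a|),
$$
with $K'$ absolute. Indeed, a term is at most $1/|b|+1/|a-b|$ when $|b|\le2|a|$, and at most $2|a|/b^2$ otherwise.

**Roots at the sites.** First let $g_0(x)=\prod_{b\in A\setminus\{a\}}(1-x/b)$. Since $A$ is symmetric,
$$
g_0(x)=\frac1{1-x/a}\prod_{b\in A,\ b>0}(1-x^2/b^2).
$$
So $|g_0(x)|$ is bounded by an absolute constant for $|x|\le\frac14$.

Define
$$
\Pi(w)=\frac{\sin\pi w}{\pi w}\prod_{b\in H}(1-w^2/b^2).
$$
We claim that $|\Pi(w)/(1-w/a)|\ge c_r(2+|a|)^{2r}$ on $J_a$, where $c_r>0$ depends only on $r$. If $|a|>2r$, then $a$ is an integer and $|\sin\pi w|\ge2|w-a|$. Each of the $r$ remaining factors is of order $a^2$, which gives the claim. For each of the finitely many other sites, the quotient extends continuously to $J_a$ and has no zero there.

Euler's product for the sine gives
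$$
\frac{\Pi(w)}{1-w/a}=g_0(w)\prod_{b\in B}(1-w^2/b^2)\prod_{j=n+1}^\infty(1-w^2/j^2).
$$
On $J_a$ we have $\frac34|a|\le|w|\le\frac54|a|$. A factor with $b>|a|$ lies in $(0,1)$, and a factor with $b<|a|$ has modulus at most $2a^2/b^2$. The infinite product is positive and at most $e^{-w^2/(n+1)}\le e^{-a^2/(4n)}$. Hence
$$
|g_0(x)/g_0(w)|\le C_r(2+|a|)^{-2r}e^{-a^2/(4n)}Y_a .
$$

**Moving the roots.** Let $z\in J_b$ with $b\ne a$. Then
$$
|z-x|\ge|b|/4,\qquad|z-w|\ge|a-b|/2,\qquad|x-w|\le2|a| .
$$
Consequently,
$$
\Big|\frac d{dz}\log\frac{|x-z|}{|w-z|}\Big|\le\frac{|x-w|}{|z-x|\,|z-w|}\le\frac{16|a|}{|b|\,|a-b|}.
$$
Each root $z_b$ of $g$ is within $\frac18$ of $b$. Passing from $g_0$ to $g$ therefore multiplies the ratio by at most $e^{2\Sigma_a}\le(2+|a|)^{2K'}$. This proves the first inequality with $K=2K'$, which does not depend on $r$.

Finally, symmetry gives $\sum_{b\in A\setminus\{a\}}1/b=-1/a$. So
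$$
\frac{g'(w)}{g(w)}=\frac1a+\sum_{b\in A\setminus\{a\}}\frac{w+b-z_b}{b\,(w-z_b)} .
$$
Its modulus is at most $2+4\Sigma_a\le C|a|$, which proves the second inequality. ∎
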